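# Global Consistency of Multi-Attribute Graph Estimation with the Sparse-Group Log-Sum Penalty

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation of the conditional independence graph of $p$ jointly Gaussian vectors, each with $m$ attributes, from $n$ samples by sparse-group log-sum penalized likelihood. A theorem of Tugnait shows that some local minimizer is accurate in the Frobenius norm when $n$ exceeds the dimension. We bound the error of every stationary point in the positive definite cone, with no side constraint and no irrepresentability condition. In the regime of that theorem, up to constants, the stationary point is unique, is the global minimizer, and satisfies a sharper bound. Our analysis extends to $p\gg n$. For maximum degree $d$, a sample size of order $d^2(m^2+\ln p)+m^2\ln(mp)$ gives the Frobenius bound outside a small set of nodes. Under further conditions, which allow irrepresentability to fail, we obtain uniqueness and exact graph recovery for $p\gg n$. The SCAD penalty admits no such results: even for independent variables, it can have a local minimizer with order $np$ large false edges.

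**Index Terms:** Graph learning, multi-attribute graphs, inverse covariance estimation, log-sum penalty, stationary points.

## I. Introduction

A multi-attribute graphical model attaches a random vector to each node of an undirected graph. A missing edge means that two of these vectors are conditionally independent given the others. For Gaussian data, missing edges correspond to zero blocks of the precision matrix [2].

Tugnait [1] estimates this matrix by penalized likelihood, with sparse-group lasso, log-sum and smoothly clipped absolute deviation (SCAD) penalties. For the non-convex penalties, the main consistency result [1, Theorem 1] provides one accurate local minimizer. It does not describe the global minimizer or the point found by an algorithm, and it needs $n\gg mp$.

The aim of this paper is to make this local theorem global and to extend it to $p\gg n$. The obstacle is that the negative log-likelihood loses its curvature at large precision matrices. When $n<mp$, it even decreases without bound along the null space of the sample covariance.

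### A. Related Work

Results on the existence of an accurate local minimizer build on [3], [4]. Recent examples are [11], [12]. The oracle results of [9], [10] concern iterates started from a convex pilot estimator.

Loh and Wainwright [6] control all stationary points of a program with an $\ell_1$ side constraint, when $n$ exceeds a multiple of $\ln p$ times the total number of nonzero entries. In [7] they prove uniqueness and support recovery for $n\gtrsim d^2\ln p$, under a spectral-norm constraint that makes the program convex. Their removal of irrepresentability requires an eventually flat penalty, which excludes log-sum. Spectral-norm constraints are also used in [8] and [1, Theorems 2 and 5]. We know of no earlier guarantee for all stationary points of the unconstrained non-convex problem.

Existence of element-wise penalized estimates for a singular sample covariance is studied in [13]. Regression-based estimators can need fewer samples than we assume [14]; our subject is the penalized likelihood itself.

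### B. Our Contributions

Theorem 1 bounds the error of every stationary point, with a sample size logarithmic in $p$. Theorem 2 gives uniqueness over the whole cone and exact graph recovery in high dimensions. Theorem 3 shows that these conclusions fail for SCAD. To our knowledge, Theorems 1, 2 and 3(ii) are new even for $m=1$.

The main tool is Lemma 2, a one-sided deviation bound in which a block has bounded cost however large it is. Its proof uses Warren's bound on sign patterns [16], [17] and Maurey's random rounding [18]. Such rounding was applied to Gaussian graphical models in [19]. Our use of a barrier potential is inspired by [20]. The first step in the proof of Theorem 2 is the primal-dual witness construction of [5], also used in [1], [2], [7].

### C. Outline

Secs. II–IV describe the model, the objective and its optimization. Sec. V states the theorems. All proofs are in Appendices A–D.

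### D. Notation

We write $\|A\|$, $\|A\|_F$ and $\|A\|_\infty$ for the spectral, Frobenius and element-wise maximum norms, and $\langle A,B\rangle=\mathrm{tr}(A^\top B)$. Let $N=mp$. An $N\times N$ matrix $A$ has $m\times m$ blocks $A^{(kl)}$ and block columns $A^{(\cdot k)}$. We set $|A|_\infty=\max_{k,l}\|A^{(kl)}\|_F$. For $T\subseteq[p]^2$, the matrix $A_T$ keeps the blocks indexed by $T$ and sets the others to zero.

## II. System Model

Let $p\ge2$. We observe i.i.d. vectors $x(1),\dots,x(n)\sim\mathcal N(0,\Sigma^*)$ in $\mathbb R^N$, each consisting of $p$ subvectors of length $m$. Put
$$\Omega^*=(\Sigma^*)^{-1},\qquad \hat\Sigma=\frac1n\sum_{i=1}^n x(i)x(i)^\top,\qquad W=\hat\Sigma-\Sigma^*.$$
Let $\omega_{kl}=\|(\Omega^*)^{(kl)}\|_F$ and $S=\{(k,l):\omega_{kl}>0\}$. The off-diagonal pairs in $S$ form the true graph. As in [1], we assume:

- **(A1)** The graph has at most $s$ edges.
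- **(A2)** $\beta_{\min}I\preceq\Sigma^*\preceq\beta_{\max}I$, with $0<\beta_{\min}\le\beta_{\max}<\infty$.

Let $d=\max_k|\{l:(k,l)\in S\}|$, and let $\nu$ be the smallest $\omega_{kl}$ over the edges.

Choose sets $O_k\subseteq[p]$ such that every $(k,l)\in S$ has $l\in O_k$ or $k\in O_l$. Define
$$D=\max_k|O_k|,\qquad M=\max_k\sum_{l\in O_k}\omega_{kl}.$$
Full neighborhoods, $O_k=\{l:(k,l)\in S\}$, give $D=d$. Repeatedly deleting a node of minimum degree gives a choice with $D\le1+\sqrt{2s}$, and with $D\le2$ for forests. In all cases $1/\beta_{\max}\le M\le\sqrt{mD}/\beta_{\min}$.

## III. Penalized Negative Log-Likelihood

For $\Omega\succ0$, $\lambda>0$ and $\alpha\in[0,1]$, the objective of [1] is
$$\bar{\mathcal L}(\Omega)=\mathrm{tr}(\hat\Sigma\Omega)-\ln\det\Omega+\alpha\sum_{i\ne j}\rho_\lambda(|\Omega_{ij}|)+(1-\alpha)m\sum_{k\ne l}\rho_\lambda(\|\Omega^{(kl)}\|_F).\tag{1}$$
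Except in Theorem 3, $\rho_\lambda(u)=\lambda\epsilon\ln(1+u/\epsilon)$ is the log-sum penalty. We include the lasso as the case $\epsilon=\infty$. Put
$$\eta=m\lambda,\qquad \vartheta=1-\alpha+\alpha/m.$$

For a scalar or block $u\ne0$, let $\partial(u)$ contain the single point $\frac{\epsilon}{\epsilon+\|u\|_F}\frac{u}{\|u\|_F}$. Let $\partial(0)$ be the unit Frobenius ball. Let $\mathcal Z(\Omega)$ be the set of matrices
$$Z=\alpha\lambda Z_e+(1-\alpha)\eta Z_g$$
with $Z_e,Z_g$ symmetric and such that:

- $Z_e$ has zero diagonal, and $[Z_e]_{ij}\in\partial(\Omega_{ij})$ for $i\ne j$.
- $Z_g$ has zero diagonal blocks, and $Z_g^{(kl)}\in\partial(\Omega^{(kl)})$ for $k\ne l$.

A matrix $\Omega\succ0$ is *stationary* if
$$\hat\Sigma-\Omega^{-1}+Z=0\quad\text{for some }Z\in\mathcal Z(\Omega).\tag{2}$$
Every local minimizer is stationary.

For $Z\in\mathcal Z(\Omega)$ and $Z'\in\mathcal Z(\Omega')$ we have
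$$|Z|_\infty\le\eta,\qquad \langle Z^{(kl)},\Omega^{(kl)}\rangle\ge\frac{\vartheta\eta}{2}\min\{\|\Omega^{(kl)}\|_F,\epsilon\}\,\mathbf 1_{k\ne l},\tag{3}$$
$$\langle (Z-Z')^{(kl)},(\Omega-\Omega')^{(kl)}\rangle\ge-\frac{\eta}{\epsilon}\|(\Omega-\Omega')^{(kl)}\|_F^2.\tag{4}$$
Here (3) uses $x\epsilon/(\epsilon+x)\ge\frac12\min\{x,\epsilon\}$. Inequality (4) holds because $\epsilon\ln(1+\|u\|_F/\epsilon)+\|u\|_F^2/(2\epsilon)$ is convex.

## IV. Optimization

The local linear approximation (LLA) method [15], [1] replaces each $\rho_\lambda$ in (1) by its tangent at the current iterate, and minimizes the resulting convex function.

**Lemma 1 (Existence).** Let $n>m$ and $\theta=\lambda\epsilon(\alpha+(1-\alpha)/m)$.

(i) If $\theta(n-m)>1$, then almost surely $\bar{\mathcal L}$ has compact sublevel sets in $\{\Omega\succ0\}$. In particular, it has a global minimizer.

(ii) In that case, the LLA iterates from any positive definite start remain in a compact set, and all their limit points are stationary.

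(iii) If $\theta n<1/9$ and $N\ge3n$, then $\bar{\mathcal L}$ is unbounded below. $\bullet$

Under (i), therefore, uniqueness of the stationary point implies that LLA converges to the global minimizer from every start.

## V. Theoretical Analysis

Define
$$\delta=\sqrt{\frac{m^2+\ln p}{n}},\qquad \sigma=\frac{m^2\ln(mp)}{n},\qquad r=\eta\sqrt{p+s}.$$
Note that $\delta^2\le3\sigma$. For a small constant $c>0$, we impose
$$\delta\le c\eta,\qquad \eta D\le c,\qquad \eta M\le c\epsilon,\qquad \sigma\le c\min\{1,\eta\epsilon\}.\tag{5}$$

### A. Analysis Without Irrepresentability Conditions

**Theorem 1 (Global Consistency).** Assume (A1)–(A2) and let $\tau>0$. There are $c,C>0$, depending only on $\beta_{\min},\beta_{\max},\tau$ and a lower bound on $\vartheta$, with the following property. Under (5), with probability at least $1-p^{-\tau}$, the function $\bar{\mathcal L}$ has a global minimizer, and **every** stationary point $\hat\Omega\succ0$ satisfies the following.

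(i) There is $L\succeq0$ with $\mathrm{rank}(L)\le Cr^2$ and $\|\hat\Omega-L-\Omega^*\|_F\le Cr$.

(ii) There is $U\subseteq[p]$ with $|U|\le C\eta(p+s)$ and
$$\sum_{k\notin U}\|(\hat\Omega-\Omega^*)^{(\cdot k)}\|_F^2\le Cr^2.$$

(iii) $\sum_{k,l}\min\{\|(\hat\Omega-\Omega^*)^{(kl)}\|_F,\epsilon\}\le C\eta(p+s)$.

(iv) If also $r\le c$, then $\hat\Omega$ is the only stationary point, it is the global minimizer, and $\|\hat\Omega-\Omega^*\|_F\le Cr$. $\bullet$

We always have $\vartheta\ge1/m$. For $\alpha\le1/2$, which includes the values used in [1], we have $\vartheta\ge1/2$, so the constants do not depend on $m$. Remarks 1 and 2 refer to this range.

*Remark 1 (Comparison with [1, Theorem 1]).* The error bound in [1] is of order
$$r_0=m\sqrt{(mp+m^2s)\ln(mp)/n},$$
and that theorem requires $r_0\lesssim\min\{1,\epsilon\}$. Take $\lambda\asymp\sqrt{\ln(mp)/n}$, the smallest order allowed there. Then
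$$\sqrt m\,r\lesssim r_0,\qquad \eta D\lesssim r,\qquad \eta M\lesssim\sqrt m\,r,\qquad \sigma\lesssim\eta^2.$$
Up to constants, the hypotheses of [1] thus imply those of part (iv). The conclusion is now global, and the bound is smaller by a factor of order at least $\sqrt m$. $\square$

*Remark 2 (High Dimensions).* We may take $\eta\asymp\delta$ and $\epsilon\gtrsim\delta M+\sigma/\delta$. This gives
$$r^2\asymp\frac{(p+s)(m^2+\ln p)}{n}\quad\text{once}\quad n\gtrsim D^2(m^2+\ln p)+m^2\ln(mp).$$
If $s$ is the number of edges, then $p+s\le Dp$. The exceptional set $U$ then contains at most a fraction $C\eta D$ of the nodes.

By (iii), thresholding the block norms of any stationary point at $\nu/2$ misclassifies at most $C\eta(p+s)/\min\{\nu,\epsilon\}$ pairs. For $s\gtrsim p$, the $F_1$-score therefore tends to one when $\eta=o(\min\{\nu,\epsilon\})$. $\square$

### B. Uniqueness and Graph Recovery in High Dimensions

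For symmetric $A$ with $A=A_S$, define
$$\Gamma(A)=(\Sigma^*A\Sigma^*)_S,\qquad \mathcal T(A)=\big(\Sigma^*\,\Gamma^{-1}(A)\,\Sigma^*\big)_{S^c}.$$
Let $\kappa_\Gamma$ and $\zeta_g$ be the operator norms of $\Gamma^{-1}$ and $\mathcal T$ with respect to $|\cdot|_\infty$. Let $\zeta_e$ be the operator norm of $\mathcal T$ with respect to $\|\cdot\|_\infty$. Put
$$\kappa_\Sigma=\max_k\sum_l\|(\Sigma^*)^{(kl)}\|,\qquad \chi=\min\{1,\epsilon/\nu\},$$
with $\chi=0$ for the empty graph.

**Theorem 2.** Assume (A1)–(A2) and $\alpha\le1/2$. Suppose that, for some $\gamma\in(0,1]$, one of the following holds:
$$\text{(a)}\ \ \zeta_e\le1\ \text{ and }\ \chi\zeta_g\le1-\gamma;\qquad\qquad \text{(b)}\ \ (2\alpha+\chi)\zeta_g\le1-\gamma.$$
There are $c,C>0$, depending only on $\beta_{\min},\beta_{\max},\tau,\gamma$, with the following property. Suppose that (5) holds with full neighborhoods $O_k$, and that
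$$(1+\zeta_g)\delta\le c\eta,\qquad (1+\zeta_g)\kappa_\Sigma^3\kappa_\Gamma^2d\eta\le c,\qquad 2\kappa_\Gamma\eta\le\epsilon.\tag{6}$$
Then, with probability at least $1-p^{-\tau}$, $\bar{\mathcal L}$ has exactly one stationary point $\hat\Omega$ in $\{\Omega\succ0\}$. It is the global minimizer, and
$$\hat\Omega_{S^c}=0,\qquad |\hat\Omega-\Omega^*|_\infty\le2\kappa_\Gamma\eta,\qquad \|\hat\Omega-\Omega^*\|_F\le Cr.$$
If $\nu>2\kappa_\Gamma\eta$, its graph is the true graph. $\bullet$

*Remark 3.* The irrepresentability conditions of [1, Theorem 4] imply $\zeta_e,\zeta_g\le1-\gamma$, and hence (a). Condition (b) allows any value of $\zeta_g$: it holds with $\gamma=1/2$ if $\alpha\le1/(8\zeta_g)$ and $\epsilon\le\nu/(4\zeta_g)$.

For fixed $m,d,\epsilon$ and model constants, Theorem 2 needs only $n\gtrsim\ln p$. In the same setting, [1, Theorem 5] needs $n\gtrsim p^{2/3}$ and gives uniqueness only within a spectral-norm ball. $\square$

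### C. The SCAD Penalty

The SCAD penalty with parameter $a>2$ equals $\lambda u$ for $u\le\lambda$ and is constant for $u\ge a\lambda$.

**Theorem 3.** Let $\rho_\lambda$ in (1) be the SCAD penalty.

(i) If $n<mp$, then $\bar{\mathcal L}$ is unbounded below.

(ii) Let $m=1$, $\Omega^*=I$, $p\ge n^5$ and $C\delta\le\lambda\le1/a$, for a large absolute constant $C$. With probability tending to one as $n\to\infty$, $\bar{\mathcal L}$ has a local minimizer $\hat\Omega$ in which at least $p/5$ nodes each have $n-1$ false edges with $|\hat\Omega_{ij}|>1$. $\bullet$

*Remark 4.* Part (i) is a familiar consequence of a bounded penalty. In the model of part (ii), take instead the log-sum penalty with $C\delta\le\lambda\le c\min\{1,\epsilon\}$. Theorem 2 then shows that there is exactly one stationary point and that it is diagonal. $\square$

## VI. Conclusions

The local guarantee of [1] for the sparse-group log-sum estimator extends to all stationary points of the unconstrained objective, and to $p\gg n$. The same extension is impossible for SCAD.

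The results have two limitations. When $r$ is large and the conditions of Theorem 2 fail, we have not proved uniqueness or that the exceptional set is empty. Also, like [1, Theorem 1], our theorems need a lower bound on $\epsilon$, so they do not cover very small $\epsilon$ at moderate sample sizes.

## Appendix A. Proof of Lemma 1

(i) The lasso penalty dominates every log-sum penalty, so we may assume $\epsilon<\infty$. If $n\ge N$, then $\hat\Sigma\succ0$ almost surely and the claim is immediate.

Otherwise, almost surely every $n\times n$ principal submatrix of $\hat\Sigma$ is positive definite. Let $|v|_{(n+1)}$ be the $(n+1)$th largest modulus among the entries of $v\in\mathbb R^N$. Separating the $n$ largest entries from the rest gives a data-dependent constant $C_X$ with
$$\|v\|_\infty\le C_X\big(\sqrt{v^\top\hat\Sigma v}+|v|_{(n+1)}\big)\quad\text{for all }v.$$
Let $T=\mathrm{tr}(\hat\Sigma\Omega)$, and let $y_i=|v|_{(n+1)}$ for the $i$th column $v$ of $\Omega$. Since $\Omega\hat\Sigma\Omega\preceq T\Omega$, we get $\Omega_{ii}\le C_X(\sqrt{T\Omega_{ii}}+y_i)$. Hence $\Omega_{ii}\le C_X^2T+2C_Xy_i$.

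Column $i$ has at least $n$ off-diagonal entries of modulus at least $y_i$. They meet at least $(n-m)/m$ off-diagonal blocks. The penalty is therefore at least $\theta(n-m)\sum_i\ln(1+y_i/\epsilon)$. By Hadamard's inequality,
$$\bar{\mathcal L}(\Omega)\ge T-N\ln(1+T)+\big(\theta(n-m)-1\big)\sum_i\ln(1+y_i/\epsilon)-C_X'.$$
On a sublevel set, $T$ and all $y_i$ are bounded, so $\Omega$ is bounded. Since $-\ln\det\Omega\le\bar{\mathcal L}(\Omega)$, the determinant also stays away from zero.

(ii) Each LLA surrogate majorizes $\bar{\mathcal L}$ and agrees with it at the current iterate. The iterates thus stay in a compact sublevel set. The surrogates are uniformly strongly convex on its convex hull, so each step lowers $\bar{\mathcal L}$ by at least a fixed multiple of the squared step length. The step lengths therefore tend to zero. Passing to the limit in the surrogate optimality conditions along a convergent subsequence gives (2).

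(iii) Choose nodes with between $2n$ and $3n$ coordinates in total. Let $\Pi$ be the projection onto the null space of the corresponding submatrix of $\hat\Sigma$, padded with zeros. Then $\mathrm{rank}(\Pi)\ge n$, and as $x\to\infty$,
$$\bar{\mathcal L}(I+x\Pi)\le(9n^2\theta-n)\ln x+O(1)\to-\infty.\qquad\blacksquare$$

## Appendix B. Technical Lemmas and Proof of Theorem 1

Let $b=2/\beta_{\min}$. The constant $C$ may change from line to line and has only the dependence allowed in the theorems. The constant $C_t$ may also depend on a parameter $t\ge1$. Neither depends on $c$, which is chosen last. Note that (5) gives $\delta\le c^2$ and $\eta/\epsilon\le c\beta_{\max}$.

We use Warren's theorem [16] in the form of [17, Corollary 2.1]: if $n_1\ge n_2$, then $n_1$ real polynomials of degree at most $N$ in $n_2$ variables realize at most $(8eNn_1/n_2)^{n_2}$ sign vectors in $\{-,0,+\}^{n_1}$.

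**Lemma 2.** Let $t\ge1$, $\delta\le1/C$ and $\sigma\le1$. With probability at least $1-p^{-\tau}$, we have $|W|_\infty\le C\delta$, and for every symmetric $A\succeq-(b+1)I$ there is a symmetric $Y\preceq\Sigma^*$ with
$$\langle W+Y,A\rangle\ge t\|Y\|_F^2-C_t\Big(\delta^2+\sum_{k,l}\min\{\delta\|A^{(kl)}\|_F,\sigma\}\Big).\quad\bullet\tag{7}$$

*Proof.* **Step 1: Preliminaries.** Write $\tilde A=(\Sigma^*)^{1/2}A(\Sigma^*)^{1/2}$ and $\tilde W=(\Sigma^*)^{-1/2}W(\Sigma^*)^{-1/2}$. Then $\tilde W\succeq-I$. Put
$$\phi(F)=\langle\tilde W,F\rangle+\tfrac12\|F\|_F^2.$$
Fix a symmetric $F$ with $\|F\|\le1$. The chi-square moment generating function and the bound $u-\ln(1+u)\le u^2$, valid for $u\ge-1/2$, give $\mathbb E\exp(-\frac n4\langle\tilde W,F\rangle)\le\exp(\frac n8\|F\|_F^2)$. Hence
$$P\big(\phi(F)<-4x/n\big)\le e^{-x}.\tag{8}$$

For $k\le l$, let $V_{kl}$ be the space of symmetric matrices supported on blocks $(k,l)$ and $(l,k)$. Take a $1/2$-net of its unit Frobenius sphere with at most $5^{m^2}$ points, and scale it by $2\delta$. Call the resulting matrices *atoms*. Their convex hull contains the ball of radius $\delta$ in $V_{kl}$. Over all $k,l$ there are at most $p^25^{m^2}\le e^{2n\delta^2}$ atoms.

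Apply (8) with $x=2n\delta^2+(\tau+2)\ln p$ to $F=\tilde A$ and $F=A$, for each atom $A$. Outside an event of probability $p^{-\tau}/2$,
$$|W|_\infty\le C\delta,\qquad |\tilde W|_\infty\le C\delta\le1.\tag{9}$$

Suppose first that $Cp\delta\le\beta_{\min}$. Let $Y$ equal $-W$ on the blocks where $\|A^{(kl)}\|_F>\delta$, and zero elsewhere. Then $Y\preceq\Sigma^*$, and (7) follows block by block from (9) and $\delta^2\le3\sigma$. We may therefore assume $Cp\delta>\beta_{\min}$, which implies $\ln n\le C\ln N$.

**Step 2: Sparse matrices of arbitrary size.** Say that $A$ has *type* $(i,j)$ if it is a sum of $j$ atoms and of arbitrary elements of $i$ distinct spaces $V_{kl}$. We claim the following, outside a further event of probability $p^{-\tau}/2$. For all $i,j\ge0$ and every $A\succeq-(b+3)I$ of type $(i,j)$, there is $Y\preceq\Sigma^*$ with
$$\langle W+Y,A\rangle\ge2t\|Y\|_F^2-C_t\big(i\sigma+(j+1)\delta^2\big).\tag{10}$$

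Let $T=\max\{2(b+3)\beta_{\max},36t\beta_{\max}^2\}$, and set
$$F=\tilde A(TI+\tilde A)^{-1},\qquad Y=(\Sigma^*)^{1/2}(2F-F^2)(\Sigma^*)^{1/2}.$$
Then $\|F\|\le1$, $Y\preceq\Sigma^*$ and $\|Y\|_F\le3\beta_{\max}\|F\|_F$. Also $\tilde A=TF+\tilde AF$ with $\tilde AF\succeq0$. Using $\tilde W\succeq-I$, we obtain
$$\begin{aligned}\langle W+Y,A\rangle&\ge T\langle\tilde W,F\rangle+\mathrm{tr}\big(\tilde A(F-F^2)\big)\\&=T\langle\tilde W,F\rangle+T\|F\|_F^2\ \ge\ T\phi(F)+2t\|Y\|_F^2.\end{aligned}$$
It remains to bound $\phi(F)$ from below, uniformly in $A$.

Fix the $i$ spaces and the $j$ atoms. There are at most $e^{2(i+j)n\delta^2}$ choices. Then $A$ is an affine function of at most $\min\{im^2,N^2\}$ real variables. Each entry of $F$ has the form $P_{uv}/P_0$, where $P_0=\det(TI+\tilde A)>0$ and both polynomials have degree at most $N$.

Let $\xi=1/(nN^2)$, and consider the polynomials $P_{uv}-gP_0$ for $g\in[-1,1]\cap\xi\mathbb Z$. There are at most $3nN^4$ of them. By Warren's theorem they realize at most $(24enN^5)^{im^2}$ sign vectors; this is trivial for $i=0$.

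Two admissible matrices $A$ with the same sign vector give matrices $F$ that differ by at most $\xi$ in each entry. By (9), their values of $\phi$ differ by at most $2N^2\xi=2/n$.

Choose one admissible representative for each sign vector that has one. This choice does not depend on the data. The total number $n_{ij}$ of representatives of type $(i,j)$ satisfies $\ln n_{ij}\le Cn(i\sigma+j\delta^2)$. Apply (8) to each with $x=\ln n_{ij}+i+j+(\tau+3)\ln p$. A union bound over $i$ and $j$ proves (10).

**Step 3: Rounding.** Let $A\succeq-(b+1)I$, and write $A=\sum_{k\le l}A_{kl}$ with $A_{kl}\in V_{kl}$. Leave unchanged the components with $\delta\|A_{kl}\|_F>\sigma$, and let $i_0$ be their number. Let $h$ be the sum of the Frobenius norms of the other components. Then
$$i_0\sigma+\delta h\le\sum_{k,l}\min\{\delta\|A^{(kl)}\|_F,\sigma\}.\tag{11}$$

Split each of these other components into equal pieces $H$ with $\|H\|_F\le\delta$. Independently replace each piece by a random matrix of mean $H$, which is an atom with probability $\|H\|_F/\delta$ and zero otherwise. This is possible by the convex hull property.

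The result is $A+\Xi$, where $\Xi=\sum_q\Xi_q$. The summands are independent and centered, each lies in one $V_{kl}$, and $\|\Xi_q\|_F\le3\delta$. If $j$ is the number of atoms drawn, then
$$\mathbb E\,j=h/\delta,\qquad \mathbb E\|\Xi\|_F^2\le4\delta h.$$

Rounding may destroy the lower eigenvalue bound, so we repair it. For symmetric $H$, define
$$\Phi(H)=\min_\Lambda\{2\,\mathrm{tr}\Lambda+\mathrm{tr}H-\ln\det(I+H+\Lambda)\},$$
where $\Lambda\succeq0$ is block diagonal and $I+H+\Lambda\succ0$. The expression in braces is at least $\mathrm{tr}\Lambda$. Thus the minimum is attained, and $\Phi(0)=0$.

At a minimizer, let $G=(I+H+\Lambda)^{-1}$. Adding a positive semidefinite diagonal block to $\Lambda$ cannot lower the value, so $G^{(kk)}\preceq2I$ for all $k$. Every principal submatrix of $G$ on two nodes therefore has norm at most $4$. Hence
$$\|G^{1/2}\Xi_qG^{1/2}\|_F\le4\|\Xi_q\|_F\le1/2.$$
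Keeping the same $\Lambda$ gives
$$\Phi(H+\Xi_q)\le\Phi(H)+\langle I-G,\Xi_q\rangle+16\|\Xi_q\|_F^2.$$
Adding the summands one at a time, we get $\mathbb E\Phi(\Xi)\le64\delta h$. Some outcome and some block diagonal $\Lambda\succeq0$ thus satisfy
$$j\delta^2+\|\Xi\|_F^2+\mathrm{tr}\Lambda\le69\delta h,\qquad \Xi+\Lambda\succ-I.\tag{12}$$

Let $\Lambda'$ keep only the blocks of $\Lambda$ with spectral norm above $1$. Then $A+\Xi+\Lambda'\succeq-(b+3)I$, and this matrix has type $(i,j)$ with $i\le i_0+\mathrm{tr}\Lambda$. Take the corresponding $Y$ from (10). The added terms satisfy
$$\langle W,\Xi\rangle\le C\delta(h+2\delta j),\qquad \langle Y,\Xi\rangle\le t\|Y\|_F^2+\frac{\|\Xi\|_F^2}{4t},$$
$$\langle W+Y,\Lambda'\rangle\le\langle\hat\Sigma,\Lambda'\rangle\le C\,\mathrm{tr}\Lambda.$$
Subtracting these from (10), and using (11), (12) and $\sigma\le1$, proves (7). $\blacksquare$

The next two lemmas are deterministic and assume (5). Fix a reference matrix $\Omega_0=\Sigma_0^{-1}$ with $\frac12\beta_{\min}I\preceq\Sigma_0\preceq2\beta_{\max}I$. For $\Omega\succ0$, let $\tilde\Omega=\Sigma_0^{1/2}\Omega\Sigma_0^{1/2}$, with eigenvalues $w_i$. Applying scalar functions to eigenvalues, define
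$$\Delta=\Omega-\Omega_0,\qquad L=\Omega_0^{1/2}(\tilde\Omega-3I)_+\Omega_0^{1/2},\qquad \Psi=\Delta-L,$$
$$Q=\sum_iq(w_i),\qquad q(w)=\min\{w,3\}-2+1/w.$$
Thus $q(w)=(w-1)^2/w$ for $w\le3$, and $q(w)>1$ for $w>3$. Finally, put
$$e_{kl}=\|\Delta^{(kl)}\|_F,\qquad u_k=\sum_le_{kl},\qquad v_k^2=\sum_le_{kl}^2.$$

**Lemma 3.**

(a) $\mathrm{rank}(L)\le Q$, $\ \|\Psi\|_F^2\le4b^2Q$, and $\mathrm{tr}L^{(kk)}\le Cv_k^2$.

(b) For every $Y\preceq\Sigma^*$,
$$\langle\Sigma^*-Y-\Omega^{-1},\Delta\rangle\ge Q-\langle Y+\Sigma_0-\Sigma^*,\Psi\rangle.$$

(c) If $Q<1$, then $L=0$ and $\Omega\preceq3bI$. At most one stationary point satisfies $\Omega\preceq3bI$. $\bullet$

*Proof.* (a) The rank bound follows from $q(w)>1$ for $w>3$. The second bound follows from $(\min\{w,3\}-1)^2\le4q(w)$. For the third, $(w-3)_+\le(w-1)^2/8$ gives $L\preceq\Delta\Sigma_0\Delta/8$.

(b) Use $\langle\Sigma^*-Y,L\rangle\ge0$ and $\langle\Sigma_0,\Psi\rangle-\langle\Omega^{-1},\Delta\rangle=Q$.

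(c) The first claim follows from (a). For stationary $\Omega,\Omega'\preceq3bI$, (2) and (4) give
$$0=\langle\Omega'^{-1}-\Omega^{-1}+Z-Z',\Omega-\Omega'\rangle\ge\big((3b)^{-2}-\eta/\epsilon\big)\|\Omega-\Omega'\|_F^2.$$
The coefficient is positive for small $c$. $\blacksquare$

We next separate the nodes whose error is spread over many blocks. With $K=1/(4b\eta)$, define
$$J=\{k:u_k^2>Kv_k^2\},\qquad U=\{k\in J:u_k>1\},\qquad \mathcal H=\eta\sum_{k\in J}\min\{u_k,K\epsilon\}.$$

**Lemma 4.** If $|\Omega^{-1}-\Sigma_0|_\infty\le2\eta$, then:

(a) $\sum_{k\notin J}v_k^2\le CQ$.

(b) $\mathcal H\le\frac43\eta\sum_{k\in J}\sum_l\min\{e_{kl},\epsilon\}$.

(c) $\eta\sum_{k\in J}\sum_{l\in O_k}\min\{e_{kl},\epsilon+\omega_{kl}\}\le C\sqrt c\,\mathcal H$.

(d) $\eta|U|\le\mathcal H$ and $\sum_{k\notin U}v_k^2\le C(Q+\mathcal H)$. $\bullet$

*Proof.* (a) For $k\notin J$,
$$\mathrm{tr}(\Delta\Omega^{-1}\Delta)^{(kk)}\ge v_k^2/b-2\eta u_k^2\ge v_k^2/(2b).$$
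Splitting the eigenvalues of $\tilde\Omega$ at $1$ gives $\Delta\Omega^{-1}\Delta=P+\Delta G$, where
$$P=\Omega_0^{1/2}(I-\tilde\Omega)_+^2\,\tilde\Omega^{-1}\Omega_0^{1/2}\succeq0,\qquad G=\Sigma_0^{1/2}(I-\tilde\Omega^{-1})_+\Omega_0^{1/2}.$$
We have $\mathrm{tr}P\le bQ$. Since $(1-1/w)_+^2\le q(w)$, we also have $\|G\|_F^2\le CQ$. Now $v_k^2/(2b)\le\mathrm{tr}P^{(kk)}+v_k\|G^{(\cdot k)}\|_F$, so
$$v_k^2\le4b\,\mathrm{tr}P^{(kk)}+4b^2\|G^{(\cdot k)}\|_F^2.$$
Sum over $k\notin J$.

(b) Fix $k\in J$ and let $y=u_k/K$. The inequality $\min\{x,y\}\ge x-x^2/(4y)$ gives $\sum_l\min\{e_{kl},y\}\ge\frac34u_k$. Also $\min\{x,\epsilon\}\ge\min\{1,\epsilon/y\}\min\{x,y\}$. Hence $\sum_l\min\{e_{kl},\epsilon\}\ge\frac34\min\{u_k,K\epsilon\}$.

(c) For $k\in J$, the inner sum is at most $\sqrt D\,v_k\le\sqrt{D/K}\,u_k$. It is also at most $D\epsilon+M$. By (5), $D/K\le4bc$ and $M\le4bcK\epsilon$, which proves the claim.

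(d) For small $c$ we have $K\epsilon\ge M/(4bc)\ge1$. Each $k\in U$ thus contributes at least $\eta$ to $\mathcal H$. For $k\in J\setminus U$, we have $v_k^2\le u_k^2/K\le4b\eta\min\{u_k,K\epsilon\}$. Combine this with (a). $\blacksquare$

*Proof of Theorem 1.* By (5), $n\ge2m$ and $\theta\ge\eta\epsilon/m^2\ge\ln(mp)/(cn)$. Lemma 1 therefore gives a global minimizer.

Work on the event of Lemma 2 with $t=\max\{1,2b^2\}$. Let $\Omega$ be any stationary point, with $Z$ as in (2), and take $\Omega_0=\Omega^*$. Since $|\Omega^{-1}-\Sigma^*|_\infty=|W+Z|_\infty\le2\eta$, Lemma 4 applies. Put
$$\mathcal P=\eta\sum_{k,l}\min\{e_{kl},\epsilon\}.$$
Lemma 4(b) gives $\mathcal H\le\frac43\mathcal P$.

Apply Lemma 2 to $A=\Delta\succeq-bI$. By (5), the sum in (7) is at most $c\mathcal P$. Stationarity and Lemma 3 give
$$\begin{aligned}0&=\langle W+Y,\Delta\rangle+\langle\Sigma^*-Y-\Omega^{-1},\Delta\rangle+\langle Z,\Delta\rangle\\&\ge t\|Y\|_F^2-\langle Y,\Psi\rangle+Q-C_t(\delta^2+c\mathcal P)+\langle Z,\Delta\rangle\\&\ge Q/2-C_t(\delta^2+c\mathcal P)+\langle Z,\Delta\rangle.\end{aligned}\tag{13}$$

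By (3), a block outside $S$ contributes at least $\frac{\vartheta\eta}{2}\min\{e_{kl},\epsilon\}$ to $\langle Z,\Delta\rangle$. A block in $S$ contributes at least $-\eta\min\{e_{kl},\omega_{kl}\}$. Hence
$$\langle Z,\Delta\rangle\ge\frac\vartheta2\mathcal P-2\eta\sum_{(k,l)\in S}\min\{e_{kl},\epsilon+\omega_{kl}\}.$$
In the subtracted term, the pairs with an index outside $J$ contribute at most $Cr\sqrt Q$, by Cauchy–Schwarz and Lemma 4(a). The pairs with both indices in $J$ contribute at most $C\sqrt c\,\mathcal P$, by Lemma 4(c). Thus (13) becomes
$$Q/2+\big(\vartheta/2-C_t\sqrt c\big)\mathcal P\le C_t\delta^2+Cr\sqrt Q.$$
For small $c$, this yields $Q+\mathcal P\le Cr^2$.

Part (i) now follows from Lemma 3(a), part (ii) from Lemma 4(d), and part (iii) from the definition of $\mathcal P$. If $r\le c$, then $Q<1$ for every stationary point, and Lemma 3(c) gives part (iv). $\blacksquare$

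## Appendix C. Proof of Theorem 2

Work on the event of Lemma 2, with $t\ge\max\{1,2b^2\}$ to be fixed below.

**Step 1: A sparse stationary point.** Let $\|A\|_\diamond=\max_k\sum_l\|A^{(kl)}\|$. This norm is submultiplicative and dominates $\|A\|$ for symmetric $A$. It also satisfies $|AHB^\top|_\infty\le\|A\|_\diamond|H|_\infty\|B\|_\diamond$.

Let $\varrho=2\kappa_\Gamma\eta$, and let $\mathcal K$ be the set of symmetric $H=H_S$ with $|H|_\infty\le\varrho$. Since $\kappa_\Sigma\ge\beta_{\min}$ and $\kappa_\Gamma\ge\beta_{\max}^{-2}$, (6) gives $\kappa_\Sigma\|H\|_\diamond\le\kappa_\Sigma d\varrho\le1/2$ on $\mathcal K$. Therefore $\Sigma_H=(\Omega^*+H)^{-1}$ satisfies
$$\tfrac23\Sigma^*\preceq\Sigma_H\preceq2\Sigma^*,\qquad \|\Sigma_H\|_\diamond\le2\kappa_\Sigma.$$
Write $\Sigma_H=\Sigma^*-\Sigma^*H\Sigma^*+R_H$, where $R_H=\Sigma^*H\Sigma_HH\Sigma^*$. Then $|R_H|_\infty\le2\kappa_\Sigma^3d\varrho^2$. For small $c$, (6) implies
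$$(1+\zeta_g)\,|W-R_H|_\infty\le\gamma\eta/4.\tag{14}$$

The correspondence
$$H\mapsto\big\{-\Gamma^{-1}\big((W-R_H+Z)_S\big):Z\in\mathcal Z(\Omega^*+H)\big\}$$
maps $\mathcal K$ into itself. It has nonempty convex values and a closed graph. Kakutani's theorem gives a fixed point $H$, with an associated $Z=\alpha\lambda Z_e+(1-\alpha)\eta Z_g$.

Set $\Omega_0=\Omega^*+H$, $\Sigma_0=\Sigma_H$ and $Z_0=\Sigma_0-\hat\Sigma$. The fixed point equation gives $(Z_0)_S=Z_S$, and (14) gives
$$|(Z_0)_{S^c}-\mathcal T(Z_S)|_\infty\le\gamma\eta/4.$$
Since $\varrho\le\epsilon$, we have $\epsilon+\|\Omega_0^{(kl)}\|_F\ge\nu$ on every edge. Hence $|(Z_g)_S|_\infty\le\chi$.

Take $Z_e'=\mathcal T((Z_e)_S)$ in case (a), and $Z_e'=0$ in case (b). Using $\alpha\le1/2$, in both cases we can write
$$(Z_0)_{S^c}=\alpha\lambda Z_e'+(1-\alpha)\eta Z_g',\qquad \|Z_e'\|_\infty\le1,\quad |Z_g'|_\infty\le1-\gamma/2.\tag{15}$$
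Thus $Z_0\in\mathcal Z(\Omega_0)$, and $\Omega_0$ is stationary.

Let $E=\Sigma_0-\Sigma^*=W+Z_0=-\Sigma^*H\Sigma_0$. Then $|E|_\infty\le2\eta$ and $\max_k\sum_l\|E^{(kl)}\|_F\le2\kappa_\Sigma^2d\varrho\le Cc$. Consequently,
$$\|E\|\le Cc,\qquad \max_k\|E^{(\cdot k)}\|_F^2\le Cc\eta.\tag{16}$$

**Step 2: There is no other stationary point.** Now let $\Omega$ be any stationary point, with $Z$ as in (2). Use the notation of Appendix B with the reference $\Omega_0$ just constructed. Lemma 4 applies because $|\Omega^{-1}-\Sigma_0|_\infty=|Z-Z_0|_\infty\le2\eta$. This time, put
$$\mathcal P=\eta\sum_{(k,l)\notin S}\min\{e_{kl},\epsilon\},\qquad \mathcal D=Q+\mathcal P.$$
The sets $O_k$ are full neighborhoods, so Lemma 4(b),(c) give $\mathcal H\le\frac43(\mathcal P+C\sqrt c\,\mathcal H)$. Hence $\mathcal H\le2\mathcal P$.

Call a pair $(k,l)$ *regular* if $k,l\notin U$. Let $\Delta'$ keep the regular blocks of $\Delta$. By Lemma 4(c),(d),
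$$\|\Delta'\|_F^2\le C\mathcal D,\qquad \eta|U|\le2\mathcal D,\qquad \eta\sum_{\substack{(k,l)\in S\\ \text{not regular}}}\min\{e_{kl},\epsilon+\omega_{kl}\}\le C\sqrt c\,\mathcal D.\tag{17}$$

Let $B$ keep the blocks of $\Delta'$ that lie in $S$ and have $e_{kl}\le\eta$. Then $\|B\|\le d\eta\le1$, so Lemma 2 applies to $A=\Delta-B$. The remaining regular blocks in $S$ satisfy $\delta e_{kl}\le ce_{kl}^2$. Together with (5) and (17), this bounds the sum in (7) by $Cc\mathcal D$.

As in (13), we obtain
$$0\ge t\|Y\|_F^2+\langle Y,B-\Psi\rangle+Q+\langle W,B\rangle-\langle E,\Psi\rangle+\langle Z,\Delta\rangle-C_t(\delta^2+c\mathcal D).\tag{18}$$
The first two terms sum to at least $-\|B-\Psi\|_F^2/(4t)\ge-C\mathcal D/t$.

On regular blocks, $\Psi=\Delta'-L$. Therefore (16), (17), Lemma 3(a) and Lemma 4(d) give
$$\begin{aligned}\langle E,\Psi\rangle&\le\langle E,\Delta'\rangle+\|E\|\sum_{k\notin U}\mathrm{tr}L^{(kk)}+\Big(2\sum_{k\in U}\|E^{(\cdot k)}\|_F^2\Big)^{1/2}\|\Psi\|_F\\&\le\langle W+Z_0,\Delta'\rangle+C\sqrt c\,\mathcal D.\end{aligned}$$
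Thus (18) implies
$$Q+X\le\big(C/t+C_t\sqrt c\big)\mathcal D+C_t\delta^2,\tag{19}$$
where $X=\langle W,B-\Delta'\rangle+\langle Z-Z_0,\Delta'\rangle+\langle Z,\Delta-\Delta'\rangle$.

We bound the contribution of each block to $X$ from below.

- *Regular, in $S$.* By (4), it is at least $-C\delta e_{kl}\mathbf 1_{e_{kl}>\eta}-(\eta/\epsilon)e_{kl}^2\ge-Cce_{kl}^2$.
- *Regular, outside $S$.* By (15), $Z_0^{(kl)}$ remains admissible after any change of Frobenius norm at most $\gamma\eta/4$. Make this change in the direction of $\Delta^{(kl)}$ and apply (4). The contribution is at least $(\gamma/4-Cc)\eta e_{kl}-Cce_{kl}^2$.
- *Not regular, outside $S$.* By (3), it is at least $\frac\eta4\min\{e_{kl},\epsilon\}$.
- *Not regular, in $S$.* By (3) and $\|\Omega_0^{(kl)}\|_F\le\epsilon+\omega_{kl}$, it is at least $-\eta\min\{e_{kl},\epsilon+\omega_{kl}\}$.

Summing and using (17) gives $X\ge\frac\gamma8\mathcal P-C\sqrt c\,\mathcal D$. Hence (19) yields
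$$\big(\gamma/8-C/t-C_t\sqrt c\big)\mathcal D\le C_t\delta^2.$$
Choose $t$ large and then $c$ small. Since $\delta\le c^2$, we get $Q\le\mathcal D<1$. Lemma 3(c) gives $\Omega=\Omega_0$.

A global minimizer exists by Lemma 1, so it equals $\Omega_0$. The support and block-wise bounds hold by construction, and they imply graph recovery when $\nu>\varrho$. Finally, $\Omega_0\preceq\frac32\Omega^*$, so the matrix $L$ in the proof of Theorem 1 is zero for this stationary point. That proof then gives $\|\Omega_0-\Omega^*\|_F\le Cr$. $\blacksquare$

## Appendix D. Proof of Theorem 3

(i) Take $v\ne0$ in the null space of $\hat\Sigma$. The penalty is bounded, so $\bar{\mathcal L}(I+xvv^\top)\to-\infty$ as $x\to\infty$.

(ii) By (9), $\|W\|_\infty\le\lambda/2\le1/4$ with probability tending to one. Call a set of $n$ nodes *bad* if the corresponding submatrix of $\hat\Sigma$ has an inverse whose entries all exceed $1$ in modulus.

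Given disjoint bad sets, form a block diagonal matrix $\hat\Omega$ from these inverses, with entries $1/\hat\Sigma_{ii}$ at the remaining nodes. Within the bad sets the penalty is locally constant, because $a\lambda\le1$. At every other off-diagonal position, $\hat\Omega_{ij}=0$ and $|\hat\Sigma_{ij}|<\lambda$. Thus $\hat\Omega$ is stationary. The objective is convex near $\hat\Omega$, so $\hat\Omega$ is a local minimizer. It remains to cover $p/5$ nodes by disjoint bad sets.

Let $z_j\in\mathbb R^n$ hold the observations at node $j$. Set aside $\lfloor p/(2n)\rfloor$ disjoint groups of $n-1$ nodes, and call the other nodes the pool. Condition on the pool data. With probability tending to one, the pool vectors satisfy $\|z_j\|^2\in[3n/4,5n/4]$ and have pairwise cosines of modulus at most $1/3$.

Reveal the groups one at a time, assigning at most one pool node to each. At least $p/4$ pool nodes are always unused. Let $G$ be the $n\times(n-1)$ data matrix of the current group. Give a unit normal to its column span an independent random sign and an independent $\chi_n$-distributed length. This produces $g\sim\mathcal N(0,I_n)$.

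Let $h=n^{-4}$, and let $V$ count the unused pool nodes with $|\langle g,z_j\rangle|\le h\|z_j\|$. Each such event has probability $\pi_1\sim2h/\sqrt{2\pi}$. By the bivariate normal density bound, any two occur together with probability at most $(\sqrt{9/8}+o(1))\pi_1^2$. Since $ph\to\infty$, for large $n$,
$$P(V>0)\ge\frac{(\mathbb EV)^2}{\mathbb EV^2}\ge0.9.$$
When $V>0$, choose the first such node $j$. Let $\varsigma$ be the distance of $z_j$ from the span of $G$, and let $y=(G^\top G)^{-1}G^\top z_j$. Outside an event of probability $o(1)$, the following hold.

- We have $\varsigma\le h\|z_j\|/\|g\|\le2h$.
- We have $\|(G^\top G)^{-1}\|_\infty\le n^2$, since the reciprocal of each diagonal entry is $\chi_2^2$-distributed.
- We have $\min_i|y_i|\ge n^{-2}$. Indeed, $\|G\|\le3\sqrt n$ gives $\|y\|\ge1/4$. Multiplying $G$ on the right by an orthogonal matrix preserves its law and its span, so $y/\|y\|$ is uniform on the sphere. The probability that one of its coordinates has modulus below $4n^{-2}$ is $O(n^{-1/2})$.

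With $w=(-y^\top,1)^\top$, the inverse sample covariance of the group together with node $j$ is
$$n\left[\begin{pmatrix}(G^\top G)^{-1}&0\\0&0\end{pmatrix}+\frac{ww^\top}{\varsigma^2}\right].$$
Its entries have modulus at least $n(n^4/4-n^2)>1$.

For large $n$, each group thus yields a bad set with conditional probability at least $0.8$, given the past. With probability tending to one, at least half of the groups succeed. Their bad sets cover at least $p/5$ nodes. $\blacksquare$
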